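# Limits of the Sensitivity–Robustness Tradeoff in the Heterogeneous Multiplex Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiplex linear threshold model (LTM), a mixture of agents using Protocols OR and AND can spread a real signal further than a spurious one. We study how large this advantage can be when both the $m$-layer network and the protocols are optimized. The loss is the expected fraction of agents that miss a real signal plus $c$ times the expected fraction that respond to a spurious one. For $0\le c\le 1$, we determine the minimum loss exactly in the limit of small edge weights. At $c=1$ it is $(1+\ln m)/m$, and attaining it forces the fraction of OR agents to be $(\ln m)/(m-1)$. For $c>1$, our bounds in this limit agree up to a factor that tends to 1 as $m\to\infty$. For large undirected, unweighted networks of arbitrary degree with OR and AND agents, the minimum loss is asymptotic to $\min(c,1)/m$ as $m\to\infty$, for every fixed $c>0$. On such networks, neither homogeneous protocol separates the two signals by three agents on average. A heterogeneous two-layer network can separate them by a constant fraction of all agents.

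## I. Introduction

A group that relays the observations of one member also relays that member's mistakes. A school of fish should flee when one fish detects a predator, and it should stay put when one fish is startled by a shadow. A robot team should act on a hazard that one robot has found, and it should ignore a faulty camera. Multiple sensing modalities can help, because a real event tends to register in all of them and a fault in only one.

Kempe et al. [1] analyzed the LTM with random thresholds through a live-edge model (LEM), and Lim et al. [2] introduced cascade centrality. Zhong, Srivastava, and Leonard [3] extended the model to multiplex networks in which each agent uses Protocol OR or Protocol AND. They defined a utility that rewards the spread of real signals and penalizes the spread of spurious ones. For one network with six agents and two layers, they compared all 64 assignments of protocols and found that heterogeneous assignments are optimal over a range of penalties.

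Lee et al. [4] studied cascades with randomly mixed OR and AND agents on random multiplex networks. Seed selection under these protocols is studied experimentally in [5]. Poel et al. [6] examined the costs of missed and false alarms in a data-driven model of fish schools. Upper bounds on single-layer spread appear in [2], [7], [8]. To our knowledge, no earlier work bounds the utility of [3] over a class of networks or shows that the gain from heterogeneity can grow with the size of the group.

We make four contributions. First, we prove a lower bound on the loss of every network with small edge weights, directed or not. It covers all protocols defined in [3], including those between OR and AND.

Second, we show that undirected networks with identical layers attain this bound asymptotically when the penalty $c$ is at most 1. This determines the optimal loss and the optimal fraction of OR agents. A variant of the construction has vanishing response to spurious signals. For $c>1$, it matches the lower bound to leading order as the number of layers $m$ grows.

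Third, we prove that the average cascade centrality of an undirected, unweighted network of AND agents is less than 3. Thus, on such networks with $n$ agents and $c\ge1$, mixing OR and AND raises the best utility from $O(1)$ to order $n$.

Fourth, for large undirected, unweighted networks of OR and AND agents with no degree restriction, we show that the optimal loss is asymptotic to $\min(c,1)/m$ as $m\to\infty$.

Section II recalls the model, and Section III defines the loss. Sections IV and V give the lower bound and the constructions for small weights. Section VI treats undirected networks of arbitrary degree. Section VII concludes.

## II. The Heterogeneous Multiplex LTM and LEM

### A. Multiplex Networks

A multiplex network has agent set $V=\{1,\dots,n\}$ and $m\ge2$ layers. In layer $k$, agent $i$ gives weight $w^k_{i,j}\ge0$ to agent $j$, with $w^k_{i,i}=0$ and $\sum_j w^k_{i,j}=1$. The agents with positive weight form its set of neighbors $N_i^k$. We write
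$$w_i^k(S)=\sum_{j\in S}w^k_{i,j},\qquad \eta=\max_{i,j,k}w^k_{i,j}.$$

Throughout, an *undirected network* is also unweighted. Each layer is a simple graph without isolated agents, and $i$ gives weight $1/|N_i^k|$ to each neighbor. In this case $1/\eta$ is the minimum degree.

### B. Multiplex LTM

Agent $i$ has a protocol $a_i\in\{1,\dots,m\}$ and thresholds $\mu_i^1,\dots,\mu_i^m$. All thresholds are independent and uniform on $(0,1)$. Let $S_t$ be the active set at iteration $t$, with $S_0$ the set of seeds. Active agents stay active, and $i$ joins $S_{t+1}$ if $\mu_i^k<w_i^k(S_t)$ in at least $a_i$ layers.

Protocol OR is $a_i=1$, and Protocol AND is $a_i=m$. Let $O$ be the set of OR agents and $p=|O|/n$. The *cascade centrality* $\mathcal C_j$ is the expected number of active agents at steady state when $S_0=\{j\}$.

### C. Multiplex LEM

**Definition 1 (Live edges).** Independently for all $i$ and $k$, agent $i$ *picks* one neighbor $\pi_k(i)$ in layer $k$, where $\mathbb P(\pi_k(i)=j)=w^k_{i,j}$. A set is *closed* if it contains every agent $i$ that has at least $a_i$ of its $m$ picks in the set. Let $R(S_0)$ be the smallest closed set containing $S_0$.

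The next lemma is the iterative form of the equivalence in [1], [3].

**Lemma 1.** The steady-state active set has the same distribution as $R(S_0)$.

*Proof.* Call the pair $(i,k)$ positive for $S$ if $\mu_i^k<w_i^k(S)$ in the LTM, or if $\pi_k(i)\in S$ in the LEM. In both models, obtain $S_{t+1}$ by adding to $S_t$ every $i$ with at least $a_i$ pairs positive for $S_t$. In the LEM this iteration ends at $R(S_0)$.

Set $S_{-1}=\varnothing$, and condition on which pairs are positive for $S_0,\dots,S_{t-1}$. In both models, the remaining pairs become positive for $S_t$ independently, with probabilities $w_i^k(S_t\setminus S_{t-1})/(1-w_i^k(S_{t-1}))$. The claim follows by induction on $t$. ∎

From now on we work in the LEM and call the agents of $R(S_0)$ active.

**Remark 1.** We do not use the branch-based reachability of [3, Def. 5], which can differ from activation when live edges form a cycle. Let $s$ be the seed, and let three AND agents $i,u,v$ have picks $(u,v)$, $(v,s)$, $(u,s)$, respectively. The four simple paths from $i$ to $s$ cover all six live edges, so $i$ is reachable in that sense. However, $u$ and $v$ wait for each other, and none of the three agents becomes active.

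## III. Sensitivity and Robustness

As in [3, Sec. IX-A], one uniformly random agent $j$ senses an external signal through edges of weight 1. A *real* signal appears in every layer, so it makes $j$ a seed. A *spurious* signal appears in one layer. It makes $j$ a seed if $j\in O$, and it activates no agent otherwise.

**Definition 2 (Loss).** The expected fractions of agents activated by a real and by a spurious signal are
$$\rho=\frac1{n^2}\sum_{j\in V}\mathcal C_j,\qquad \beta=\frac1{n^2}\sum_{j\in O}\mathcal C_j .$$
For $c\ge0$, the *loss* is $J_c=1-\rho+c\beta$.

The utility of [3], written for $n$ agents, is $Q=n(1-J_c)+1-c$, where $1-c$ accounts for the signal node. Maximizing $Q$ is therefore the same as minimizing $J_c$. We will use the identity
$$1-J_c=\frac1{n^2}\Big(\sum_{j\notin O}\mathcal C_j+(1-c)\sum_{j\in O}\mathcal C_j\Big).\tag{1}$$

Some restriction on the network is needed for a tradeoff to exist. If every layer is the same directed cycle and all agents use AND, then $J_c=0$. We show that this is impossible when weights are small, and also in large undirected networks of OR and AND agents.

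## IV. A Lower Bound for Networks with Small Weights

Let $L(s)=-\ln(1-s)$. Let $c_m$ be the root in $(0,1)$ of $ce^{-c}=me^{-m}$. Since $me^{-m}\le2e^{-2}<\frac12e^{-1/2}$, we have $c_m<1/2$. Define
$$J_m^*(c)=\begin{cases}1-(1-c)\left(1-\dfrac{c_m}{m}\right), & 0\le c\le c_m,\\[2mm] \dfrac cm\left(1+\ln\dfrac mc\right), & c_m\le c\le1,\end{cases}
\qquad
p_m^*(c)=\begin{cases}1, & 0\le c\le c_m,\\[1mm] \dfrac{\ln(m/c)}{m-c}, & c_m\le c\le 1.\end{cases}$$
The two branches agree at $c_m$ because $\ln(m/c_m)=m-c_m$.

The main step is to bound how much total detection the OR agents can support. We compare the start of a cascade with a multitype branching process, as in [9], with a small external field as in percolation theory [10]. Related fixed-point bounds for independent cascades appear in [8].

**Lemma 2.** Suppose $\tau=(m\eta)^{1/3}\le1/16$. For any protocols, there are $s_1,\dots,s_n\in[0,1)$ such that
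$$\frac{\mathcal C_j}{n}\le s_j+2\tau\quad\text{for all }j,\qquad\quad \frac1{mn}\sum_{j\in V}L(s_j)\le\frac1n\sum_{j\in O}s_j+9\tau.\tag{2}$$

*Proof.* Let $K=\lceil\tau^{-2}\rceil$ and $\gamma=mK\eta$, so that $\gamma\le2\tau\le1/8$. Let $W_{vu}=\sum_kw^k_{v,u}$, which is at most $\gamma$. Set $\chi_v=1$ for $v\in O$ and $\chi_v=\gamma$ otherwise, and set $b_{vu}=\chi_vW_{vu}/(1-2\gamma)$. By Brouwer's theorem, there is $s\in[0,1]^n$ with
$$1-s_u=\exp\Big(-\tau-\sum_vb_{vu}s_v\Big)\quad\text{for all }u.\tag{3}$$
In particular, $s_u<1$.

Write $\bar s_O=\frac1n\sum_{v\in O}s_v$. Take logarithms in (3), average over $u$, and use $\sum_uW_{vu}=m$. This gives
$$\frac1n\sum_uL(s_u)\le\tau+m\,\frac{\bar s_O+\gamma}{1-2\gamma}\le\tau+m(\bar s_O+4\gamma),$$
which proves the second inequality in (2).

For the first inequality, we explore $R(\{j\})$. Keep a set $P$ of processed agents, initially empty. Call $v$ *found* if $v=j$ or if at least $a_v$ of its picks lie in $P$. At each step, add the smallest found, unprocessed agent $u$ to $P$, and reveal only which agents become found. Stop when $|P|=K$ or when all found agents are processed. In the latter case $P=R(\{j\})$.

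All that is known about an unfound agent $v$ is that fewer than $a_v$ of its picks lie in $P$. This event has probability at least $1-\gamma$. To become found at the current step, $v$ must have picked $u$. If $v\notin O$, it must also have a pick in $P\cup\{u\}$ in a second layer. Hence, given the past, the unfound agents become found independently, with probabilities $r_v\le\chi_vW_{vu}/(1-\gamma)$. It follows that $r_v/(1-r_v)\le b_{vu}$, and so
$$1-r_vs_v\ge e^{-b_{vu}s_v}.$$

Now consider
$$X=e^{-\tau|P|}\prod_{v\text{ found},\ v\notin P}(1-s_v).$$
One step multiplies $X$ by a factor with conditional mean $e^{-\tau}(1-s_u)^{-1}\prod_{v\text{ unfound}}(1-r_vs_v)$. By (3), this mean is at least 1. Initially $X=1-s_j$. At the end $X\le1$, and $X\le e^{-\tau K}$ if $|R(\{j\})|\ge K$. Therefore
$$\mathbb P\big(|R(\{j\})|\ge K\big)\le s_j+e^{-\tau K}\le s_j+\tau.$$
Finally, $n\eta\ge1$ gives $K/n\le K\eta\le\tau$. Thus $\mathcal C_j/n\le s_j+2\tau$. ∎

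**Theorem 1.** Let $0\le c\le1$.

1. Every multiplex network, with any protocols, satisfies
$$J_c\ge J_m^*(c)-20(m\eta)^{1/3}.$$
2. Along any sequence of $m$-layer networks and protocols with $\eta\to0$ and $J_c\to J^*_m(c)$, the fraction of OR agents tends to $p_m^*(c)$.

*Proof.* Since $J_c\ge0$ and $J_m^*(c)\le1$, we may assume $\tau\le1/20$. Let $\tilde c=\max(c,c_m)$. Let $\theta=(1-c)/(1-c_m)$ if $c<c_m$, and $\theta=1$ otherwise, so that $1\le\theta\le2$. The function $f(s)=s-(\tilde c/m)L(s)$ is strictly concave, with maximum at $x=1-\tilde c/m$. Substitution gives $\theta f(x)=1-J_m^*(c)$.

1) Take $s$ from Lemma 2, and let $\bar s$ be its average. Since $\bar s_O\le\bar s$, we have $\bar s-c\bar s_O\le\theta(\bar s-\tilde c\,\bar s_O)$. By (1) and (2),
$$1-J_c-2\tau\ \le\ \theta(\bar s-\tilde c\,\bar s_O)\ \le\ \frac\theta n\sum_jf(s_j)+18\tau\ \le\ \theta f(x)+18\tau.\tag{4}$$

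2) Along such a sequence, all four expressions in (4) tend to $\theta f(x)$. Strict concavity then gives $\frac1n\sum_j|s_j-x|\to0$. Hence $\bar s\to x$ and $\bar s_O-px\to0$. Since $\bar s-\tilde c\,\bar s_O\to f(x)$, we also have $\bar s_O\to L(x)/m$. Therefore $p\to L(x)/(mx)=p^*_m(c)$. ∎

## V. Constructions with Large Degree

We place the OR agents in many small clusters that watch the AND agents. A hub broadcasts an alarm to the whole network. In the first design, one ignited cluster triggers the hub. In the second design, two are required. An AND agent can ignite two clusters, but a cluster agent can ignite only its own.

**Theorem 2.** Let $1<\nu<m$, let $x\in(0,1)$ solve $L(x)=\nu x$, and let $\kappa=(m-\nu)x$. For every $\varepsilon>0$, each of the following is achieved by some undirected network of OR and AND agents with minimum degree at least $1/\varepsilon$.

1. All layers are identical, $|p-\nu/m|\le\varepsilon$, and $\mathcal C_j\ge(x-\varepsilon)n$ for all but at most $\varepsilon n$ agents $j$.
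2. For a prescribed $\lambda>0$,
$$\beta\le\varepsilon,\qquad\rho\ge\frac{\kappa}{\kappa+\lambda}\Big(1-(1+\lambda)e^{-\lambda}\Big)-\varepsilon .$$

*Proof.* In design 1, set $\lambda=L(x)$. In both designs, let $\alpha=\kappa/\lambda$. By continuity, we may assume that $\nu$ and $\alpha$ are rational.

The *watch layers* are all $m$ layers in design 1, and layers $2,\dots,m$ in design 2. Let $h$ be their number, and put $\xi=(m-\nu)/h\in(0,1)$ and $D=\xi/(1-\xi)$.

Fix a large integer $q$, and let $M=q^4$. Let $N\to\infty$ through values for which all sizes and degrees below are integers. The notation $o(1)$ refers to this limit. Constants in $O(\cdot)$ do not depend on $q$ or $N$. There are four kinds of agents.

- **Clusters.** There are $M$ sets $B_1,\dots,B_M$ of $N$ OR agents. Each is a clique in every layer.
- **Hub.** A set $Z$ of $q^3N$ OR agents is a clique in every layer.
- **Sensors.** There are $\alpha MN$ sensors, which use AND. In every layer, a fixed biregular bipartite graph gives each sensor $qN$ hub neighbors and each hub agent $\alpha q^2N$ sensor neighbors. For each $r$, in every watch layer, a fixed biregular bipartite graph gives each agent of $B_r$ exactly $DN$ sensor neighbors and each sensor $DN/(\alpha M)$ neighbors in $B_r$.
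- **Gates.** Gates use AND, come in classes of size $\lceil\sqrt N\rceil$, and are joined to all of $Z$ in every layer. Design 1 has one class for each $r$, joined to all of $B_r$ in every layer. Design 2 has one class for each pair $r<r'$, joined to all of $B_r$ in layer 1 and to all of $B_{r'}$ in the other layers.

Every degree is at least $N-1$. The hub and the gates form a fraction $O(1/q)+o(1)$ of the agents. Hence $p=\lambda/(\kappa+\lambda)+O(1/q)+o(1)$. In design 1, the layers are identical and $\lambda/(\kappa+\lambda)=\nu/m$.

*i) Igniting clusters.* For a seed $j$, let $I_r$ be the set of agents of $B_r$ from which a path of picks leads to $j$, with every agent on the path other than $j$ in $B_r$. All agents of $I_r$ are active, and $I_r$ depends only on the picks made by $B_r$. Say that $B_r$ *ignites* if $|I_r|\ge N/q$.

A cluster agent picks a given other member of its cluster, in at least one layer, with probability
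$$p_N=\frac{m-h\xi+o(1)}N=\frac{\nu+o(1)}N.$$
For $j\in B_r$, explore $I_r$ by processing found agents one at a time and revealing which unfound agents picked them. Until ignition, more than $(1-1/q)N$ agents of $B_r$ are unfound. Each is known only to have avoided the processed agents. So each picks the current agent independently, with conditional probability at least $p_N$.

Until ignition, the exploration thus dominates a branching process with offspring law $\mathrm{Bin}(\lceil(1-1/q)N\rceil,p_N)$. Hence $B_r$ ignites with probability at least $x_q-o(1)$, where $x_q$ is the survival probability for Poisson offspring with mean $(1-1/q)\nu$. As $q\to\infty$, $x_q\to x$.

Now let $j$ be a sensor. The number of agents of $B_r$ that pick $j$ converges in law to a Poisson variable with mean
$$\frac{Dh(1-\xi)}{\alpha M}=\frac{\lambda}{xM}.$$
If at least one does, the same exploration applies. So the clusters ignite independently, each with probability at least $(1-e^{-\lambda/(xM)})x_q-o(1)$. The binomial law with $M$ trials and success probability $(1-e^{-\lambda/(xM)})x_q$ tends to $\mathrm{Poisson}(\lambda)$ as $q\to\infty$.

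Let $E_j$ be the event that at least one cluster ignites in design 1, or that at least two ignite in design 2. Up to an error that vanishes as $N\to\infty$ and then $q\to\infty$, we have shown that
$$\mathbb P(E_j)\ge\begin{cases}x, & \text{design 1, } j\text{ a cluster agent or a sensor},\\ 1-(1+\lambda)e^{-\lambda}, & \text{design 2, } j\text{ a sensor}.\end{cases}\tag{5}$$

*ii) Broadcasting.* Condition on the picks of all cluster agents, and suppose $E_j$ holds. In some class, each gate independently has all its picks in ignited sets $I_r$ with probability bounded below by a positive constant independent of $N$. With probability $1-o(1)$, at least $N^{1/4}$ gates are activated in this way. Condition also on gate picks for which this happens, and call these gates *open*.

Fix $z\in Z$. Start a list with its $m$ picks and reveal the listed picks one at a time. Whenever a new hub agent is met, append its $m$ picks. Stop when an open gate is met, when the list is exhausted, or after $q^2N$ reveals. In the first case, $z$ is active.

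For large $q$ and $N$, hub degrees lie between $q^3N$ and $2q^3N$. So the probability of making $q^2N$ reveals without meeting an open gate is at most $\exp(-N^{1/4}/(2q))=o(1)$.

Call a reveal *wasted* if it does not meet a new hub agent. Given the past, this has probability at most $\delta=(\alpha+2)/q$. If the list is exhausted after $t$ reveals, of which $w$ are wasted, then $m(1+t-w)=t$, so $w\ge t/2$. Exhaustion therefore has probability at most
$$\sum_{t\ge1}2^t\delta^{t/2}=O(q^{-1/2}).$$
Thus each hub agent is active with conditional probability $1-O(q^{-1/2})-o(1)$.

No pick of a sensor has been revealed, and each lies in $Z$ with probability $1-O(1/q)$. A union bound over the $m$ layers gives the same estimate for each sensor. These estimates are uniform over all cluster picks for which $E_j$ holds.

Finally, fix a cluster agent $v$ and follow layer-$m$ picks from it. Unconditionally, each step reaches a sensor with probability $\xi+o(1)$. The probability of meeting a gate or repeating an agent within $\lceil\ln N\rceil$ steps, before reaching a sensor, is $o(1)$. So with probability $1-o(1)$, this path of OR agents ends at a sensor. That sensor is determined by the cluster picks, and $v$ is active whenever it is. Combining the three kinds of agents gives
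$$\mathcal C_j/n\ge\mathbb P(E_j)-O(q^{-1/2})-o(1).$$
With (5), this proves part 1 and the bound on $\rho$ in part 2, by taking $q$ and then $N$ large.

*iii) Containing spurious signals.* In design 2, each $B_r$ is closed for every choice of picks. Indeed, hub agents and agents of other clusters have no neighbor in $B_r$. Every sensor and every gate uses AND and has a layer with no neighbor in $B_r$. Hence $\mathcal C_j\le N$ for $j\in B_r$, and $\beta\le(N+|Z|)/n=O(1/q)$. ∎

Let $J_m^{\rm small}(c)$ be the limit, as $\eta_0\to0$, of the infimum of $J_c$ over all $m$-layer networks with $\eta\le\eta_0$ and all protocols.

**Corollary 1.** For $0\le c\le1$ and every $m\ge2$,
$$J_m^{\rm small}(c)=J_m^*(c).$$
This value is approached by undirected networks with identical layers and only OR and AND agents. For $c>1$, uniformly in $c$ as $m\to\infty$,
$$\frac{1+\ln m}{m}\le J_m^{\rm small}(c)\le\frac{\ln m+\ln\ln m+O(1)}{m}.$$
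For two layers and every $c>1$, we have $0.846<J_2^{\rm small}(c)<0.921$.

*Proof.* The lower bounds follow from Theorem 1, since $J_c\ge J_1$ for $c>1$.

For $c\le1$, part 1 of Theorem 2 and (1) give $1-J_c\ge x-cL(x)/m-O(\varepsilon)$. As $\nu$ ranges over $(1,m)$, $x$ ranges over $(0,1-c_m/m)$. Take $x=1-c/m$ if $c>c_m$, and let $x\to1-c_m/m$ otherwise.

For $c>1$, use part 2 with $x=1-1/m$, so that $\kappa=m-1-\ln m$. The limiting loss is at most $\lambda/\kappa+(1+\lambda)e^{-\lambda}$, and $\lambda=\ln m+\ln\ln m$ gives the stated bound. For $m=2$, take $\lambda=2$ and note that
$$\frac{1-\ln2}{3-\ln2}\,(1-3e^{-2})>0.079.\qquad∎$$

**Remark 2.** Consider two layers and the limit of small weights. All-OR designs are optimal in OR fraction up to $c_2\approx0.406$, in the sense that $p_2^*(c)=1$. The optimal fraction of AND agents then rises to $1-\ln2\approx0.307$ at $c=1$. At that point, the best possible gap $\rho-\beta$ is $(1-\ln2)/2\approx0.153$.

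## VI. Undirected Networks of Arbitrary Degree

### A. Homogeneous Protocols

On a single undirected layer, cascade centrality is at most the degree plus one [2], [7]. We adapt the edge counting behind that bound to Protocol AND.

**Proposition 1.** In an undirected network of AND agents, let $d_k=|N_v^k|$ and $g_v=(d_1+d_2-1)/(d_1d_2)$. Then
$$\mathcal C_j\le1+\sum_{v\in N_j^1\cap N_j^2}g_v,\qquad\text{and hence}\qquad\frac1n\sum_j\mathcal C_j<3.$$

*Proof.* Deleting layers can only enlarge an AND cascade, so assume $m=2$. Fix the seed $j$. For $v\ne j$, let $R^v$ be the final active set when $v$ is held inactive. It is independent of the picks of $v$, and $v$ is active exactly when both its picks lie in $R^v$. Put $b_k=|N_v^k\cap R^v|$. Given $R^v$, agent $v$ is active with probability $b_1b_2/(d_1d_2)$. Let $e_v$ be the number of layers in which $v$ is adjacent to $j$.

Count the triples $(v,y,k)$ such that $v,y\ne j$ are adjacent in layer $k$ and $y\in R^v$. Agent $v$ is the first entry of exactly $b_1+b_2-e_v$ triples. If $(v,y,k)$ is such a triple, then $y$ is active and $\pi_k(y)\ne v$. So $y$ is the second entry of at most
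$$U_y=\mathbf 1\{y\text{ active}\}\sum_{k=1}^2\big|N_y^k\setminus\{j,\pi_k(y)\}\big|$$
triples. Comparing the two counts gives $\mathcal C_j-1\le\sum_{v\ne j}\mathbb E F_v$, where
$$F_v=\mathbb E\big[\mathbf 1\{v\text{ active}\}+U_v\mid R^v\big]-(b_1+b_2-e_v).$$

Suppose $e_v\le1$. Then $F_v\le g_vb_1b_2-(b_1+b_2-e_v)$. This is nonpositive if $b_1b_2=0$. Otherwise, $g_v=1-(1-1/d_1)(1-1/d_2)$ is nonincreasing in each degree, so $g_vb_1b_2\le b_1+b_2-1$. Again $F_v\le0$.

Suppose $e_v=2$. Then $1\le b_k\le d_k$, and
$$F_v=\frac{(d_1+d_2-3)b_1b_2+b_1+b_2}{d_1d_2}-(b_1+b_2-2).$$
This is affine in each $b_k$, so its maximum is at a corner. Its values at $(1,1)$, $(d_1,1)$, and $(d_1,d_2)$ are
$$g_v,\qquad g_v-(d_1-1)\Big(1-\frac{d_1+d_2-2}{d_1d_2}\Big),\qquad\frac1{d_1}+\frac1{d_2}-1.$$
Each is at most $g_v$, and the corner $(1,d_2)$ is symmetric. This proves the first bound.

When we sum over $j$, each $v$ appears at most $\min(d_1,d_2)$ times, and $\min(d_1,d_2)\,g_v<2$. ∎

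For $c\ge1$, an undirected network of AND agents therefore has $J_c>1-3/n$. A network of OR agents has $\rho=\beta$, so $J_c\ge1$. Both have utility $Q\le3$. By Theorem 2 with the parameters of Corollary 1, for each fixed $c\ge1$ there are arbitrarily large heterogeneous undirected two-layer networks with $Q>0.079\,n$.

### B. A Lower Bound for Heterogeneous Protocols

**Theorem 3.** Let $0<c\le1$, $\Lambda=1+\ln(m/c)$, and $\phi=1-(\ln2)/\Lambda$. Every undirected network of OR and AND agents satisfies
$$J_c\ \ge\ \frac{c\,\phi}{m+\phi}-\frac2n\ \ge\ \frac{c}{2m+1}-\frac2n.$$

*Proof.* Call $v$ a *pendant* of $j$ if $N_v^k=\{j\}$ in every layer, and let $T_j$ be the set of pendants of $j$. Say that $v$ *responds* to $j$ if at least $a_v$ of its picks equal $j$, and let $r_{vj}$ be the probability of this event.

With probability $y_j=\prod_{v\notin T_j}(1-r_{vj})$, no agent outside $T_j$ responds to $j$. Then $\{j\}\cup T_j$ is closed, because the network is undirected and so only $j$ can pick a member of $T_j$. Thus $\mathcal C_j\le(1-y_j)n+1+|T_j|$. Since $\sum_j|T_j|\le n$, identity (1) gives
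$$J_c+\frac2n\ \ge\ X:=cp+\frac1n\sum_{j\notin O}y_j.$$

Let $o_j=\sum_{v\in O}r_{vj}$. An OR agent responds to at most $m$ agents, so $\sum_jo_j\le mpn$.

Let $\omega_j=\sum_vL(r_{vj})$, where the sum is over AND agents that are not pendants. Such an agent either has degree at least 2 in some layer, or has different unique neighbors in two layers. In both cases, its picks all coincide with probability at most $1/2$, so $\sum_jr_{vj}\le1/2$. Since $L(r)\le(2\ln2)r$ on $[0,1/2]$, we obtain
$$\sum_j\omega_j\le(1-p)n\ln2.$$

Pendants of other agents never respond to $j$, so $y_j\ge\max(1-o_j,0)\,e^{-\omega_j}$. With $z=c/m$, it follows that
$$y_j+zo_j\ \ge\ \min(e^{-\omega_j},z)\ \ge\ z(1-\omega_j/\Lambda).$$
The last step is immediate if $\omega_j>\Lambda$. Otherwise it follows from $e^{-\omega_j}=ze^{\Lambda-1-\omega_j}\ge z(\Lambda-\omega_j)$ and $\Lambda\ge1$.

Summing over $j\notin O$ gives $X\ge z\phi(1-p)$. We also have $X\ge cp$. Hence $X/c+X/(z\phi)\ge1$, which is the first bound. The second follows from $\phi>1/2$. ∎

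### C. An Asymptotically Matching Construction

Small degrees allow OR agents to watch their neighbors without overlap. We use large neighborhoods to make undirected edges act in one direction, a device also used in [11].

**Theorem 4.** For every $m\ge3$, there are sequences of undirected networks of OR and AND agents, with $n\to\infty$, along which

1. $\rho\to1$ and $\beta\to1/(m-1)$;
2. $\rho\to1-1/(m-1)$ and $\beta\to0$.

*Proof.* Let $\ell=(m-1)^H$ and $K=\lceil\ell^{3/2}\rceil$, with $H\to\infty$. There are $\ell^2$ *sensors*, which use AND, arranged in $\ell$ chains of length $\ell$. All other agents use OR.

*Trees.* Let $\mathcal T_1$ be a complete $(m-1)$-ary tree of depth $2H$ whose leaves are the sensors. Let $\mathcal T_2$ be one of depth $H$, with separate internal nodes, whose leaves are the last sensors of the chains. Put the child edges of each root in layers $2,\dots,m$, one per layer. At every other internal node, put one child edge in each layer except the layer of its parent edge, which we call its *parent layer*.

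*Beacons.* For $i=1,2$, beacon $i$ consists of sets $Y_i$ and $Y_i'$ of $K$ agents each. In layer 1, join all of $Y_i$ to the root of $\mathcal T_i$. In layer 2, join all of $Y_i'$ to one fixed member of $Y_i$. Make $Y_i$ a clique in every layer except 1, and $Y_i'$ a clique in every layer except 2.

To *attach* an agent to beacon $i$ in layer $k$ is to join it in that layer to all of $Y_i$ if $k\ne1$, and to all of $Y_i'$ if $k=1$. Attach each non-root internal node of $\mathcal T_1$ to beacon 2 in its parent layer.

*Chains.* Working backward along each chain, give each sensor an *input layer* that differs from the layers of its tree edges and from the input layer of its successor. At most two layers are excluded, so this is possible. In its input layer, join each sensor to its predecessor. The first sensor of a chain is instead attached in its input layer to beacon 1 in design 1, and to beacon 2 in design 2. Attach every sensor to beacon 1 in all its other layers.

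The tree $\mathcal T_1$ has $(\ell^2-1)/(m-2)$ internal nodes and contains all but $o(n)$ agents. Hence $p\to1/(m-1)$.

Every internal node picks each of its children, since the child is its only neighbor in that layer. So an active node of $\mathcal T_i$ activates all its ancestors. The root in turn activates $Y_i$ and then $Y_i'$.

Call a chain *good* if all picks of its sensors outside their input layers lie in beacon 1. Each sensor has only two other edges in those layers. So a chain is good with probability at least $1-2\ell/K=1-o(1)$. Once beacon 1 is active, activity passes forward along every good chain.

1) Any seed in $\mathcal T_1$ activates beacon 1, then every good chain, and then the ancestors of its sensors. Thus $\mathcal C_j=(1-o(1))n$ uniformly over $j\in\mathcal T_1$, which proves part 1.

2) A seed sensor on a good chain activates beacon 1, then the end of its chain, then beacon 2, and then every good chain and its ancestors. So $\mathcal C_j=(1-o(1))n$ for every sensor.

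Now let the seed be an internal node of $\mathcal T_1$. Let $S$ consist of beacon 1 and the at most $2H$ nodes on the path from the seed to the root. No sensor has an input-layer neighbor in $S$, and no internal node of $\mathcal T_2$ has a neighbor in $S$. Hence $S$ is closed unless one of two events occurs.

The first is that an internal node off the path picks its parent on the path. This has probability at most $2Hm/K=o(1)$.

The second is that an agent of beacon 2 picks a node on the path. Since $m\ge3$, every node at depth $2H-3$ has internal grandchildren with all $m$ parent layers. So a beacon agent that is adjacent to the path in some layer has at least $\ell^2/(m-1)^3$ neighbors in that layer. The second event therefore has probability $O(KH/\ell^2)=o(1)$.

It follows that $\mathcal C_j=o(n)$ uniformly over the internal nodes of $\mathcal T_1$. The remaining OR agents number $o(n)$, which proves part 2. ∎

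Let $J_m^{\rm und}(c)$ be the limit inferior, as $n\to\infty$, of the minimum of $J_c$ over undirected $m$-layer networks of $n$ OR and AND agents.

**Corollary 2.** For every fixed $c>0$,
$$\lim_{m\to\infty}m\,J_m^{\rm und}(c)=\min(c,1).$$

*Proof.* Theorem 4 gives $J_m^{\rm und}(c)\le\min(c,1)/(m-1)$ for $m\ge3$. For the lower bound, apply Theorem 3 with penalty $\min(c,1)$, and note that $\phi\to1$ as $m\to\infty$. ∎

**Remark 3.** Protocols OR and AND are taken in [3] as representative of the whole family. For small weights and $c\le1$, Corollary 1 supports this, since intermediate protocols cannot lower the optimal loss. With small degrees they can. Let $m\ge4$, and split an even cycle into two perfect matchings. Put one matching in layers 1 and 2 and the other in the remaining layers, and let $a_i=2$ for every agent. Then $\rho=1$ and $\beta=0$, which Theorem 3 rules out for large networks of OR and AND agents.

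## VII. Conclusion

We have shown that mixing Protocols OR and AND can separate real from spurious signals by a constant fraction of the group, and we have bounded that fraction. In the limit of small weights, with $c\le1$, the optimal loss and the optimal mixture have closed forms for every number of layers. For large undirected networks of OR and AND agents, the optimal loss is asymptotic to $\min(c,1)/m$ as $m\to\infty$.

Our constructions are large and specially designed, so they show what is possible and need not describe a typical network. For fixed $m$, the exact values of $J_m^{\rm und}(c)$ for $c>0$, and of $J_m^{\rm small}(c)$ for $c>1$, remain open.
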